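# TWO-HEAD TRANSFORMERS LEARN A NEAR-MINIMUM VERTEX COVER OF TOKEN CORRESPONDENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When attention fits a task built from token correspondences, has it learned those correspondences? We study this question for mixtures in which a context token determines which of two signed signals carries the label. Existing guarantees assume a balanced orthogonal population and three prescribed training stages, and symmetry then makes all $K$ correspondences appear together. We allow any connected co-occurrence graph, arbitrary positive frequencies, and correlated signals. Keys, queries, and readouts are trained simultaneously at finite width, with a small attention learning rate. We prove that the risk converges to zero, and we bound the learning time by the vertex cover number $\tau$ of the graph. On the learning time scale, however, attention acquires only a near-minimum vertex cover of the correspondences. For orthogonal signals it acquires at most $3\tau$ of them, whatever $K$ and the frequencies are. The other contexts are handled by elimination, and the network has vanishing or negative margin on at least half of the conflicts between them. For reversible frequencies we determine the entire limiting learning curve: gradient flow executes an explicit primal–dual algorithm for vertex cover. These results require a condition on the ReLU bias $b$, and we show that the context imbalance it tolerates has exact order $e^{2b}$.

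Keywords: Transformers; Training dynamics; Implicit bias; Unbalanced mixtures; Vertex cover.

## 1 INTRODUCTION

Yang et al. (2025) introduced a mixture model for studying how attention links tokens. An input consists of a context $c_k$, its signal $\pm v_k$, and a distractor $\pm v_j$. The label is the sign of $v_k$. They proved that a two-head Transformer learns two components under staged gradient flow, and Anonymous (2027) proved the same for every $K$. In these balanced settings no correspondence can be favored over another, so fitting the population and learning all its correspondences happen together.

Without symmetry the two outcomes separate. Suppose attention has learned that $c_1$ selects $v_1$. The readout can then lower the default weight of $v_1$, because attention restores that weight whenever $c_1$ is present. This also resolves every input in which $v_1$ is the distractor. One correspondence therefore removes the loss on all pairs involving component 1, in both directions. Once the learned components meet every pair that occurs in training, the others have almost no gradient left.

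We prove that this mechanism governs the full softmax–ReLU dynamics when attention is trained slowly.

**Contributions.** *Learning without balance or stages.* For every connected co-occurrence graph and every choice of frequencies, simultaneous gradient flow with an admissible bias drives the risk to zero. The limiting risk bound depends on the graph only through its vertex cover number and does not depend on the frequencies (Theorem 4.1).

*Only a cover is learned.* The contexts that influence the prediction form a vertex cover whose size is within an explicit factor of the minimum. Conflicts between the other contexts are not resolved (Theorem 4.2).

*The exact learning curve.* For reversible frequencies we identify the order of learning, every transition time, every plateau height, and the growth exponent of every correspondence (Theorem 4.3).

*The role of the bias.* Context priors with ratio at most $e^{2b}/4$ are learned for every $K$. At ratio $60e^{2b}$, learning can fail already for $K=2$ (Theorem 4.4).

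### 1.1 RELATED WORK

**Mixture classification.** We take the task and architecture from Yang et al. (2025), in the three-token form of Anonymous (2027). From the latter we also take the isotropic reference trajectory, its head symmetry, and its conserved Gram identity. Their analysis uses invariance under all permutations of the components, which our populations lack. Li et al. (2025) treat uniform mixtures with routed experts. Yang et al. (2024) and Han & Ghoshdastidar (2026) study other tasks in which readout learning precedes attention learning.

**Incremental learning.** Staircase limits are proved for diagonal linear networks by Berthier (2023) and Pesme & Flammarion (2023). Related analyses cover attention with diagonal weights (Boix-Adserà et al., 2023), linear attention (Zhang et al., 2025), and sparse attention patterns (Yüksel et al., 2026). Our limiting algorithm has the accumulate-then-activate form of the alternating gradient flows of Kunin et al. (2025), who prove convergence to that form for diagonal linear networks. We prove such a limit for exact softmax attention with full key and query matrices, ReLU gates, and logistic loss, and we identify the combinatorial problem it solves.

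**Tools from other settings.** The primal–dual method for vertex cover is due to Bar-Yehuda & Even (1981); see also Clarkson (1983). We use an approximate form of layer balancedness (Du et al., 2018), a homogeneity argument in the style of Lyu & Li (2020), and the convex comparison argument of Ji et al. (2020).

## 2 SETTINGS

### 2.1 DATA DISTRIBUTION AND NOTATION

Let $K\ge2$ and let $c_1,\dots,c_K\in\mathbb R^d$ be orthonormal. Let $v_1,\dots,v_K$ be linearly independent unit vectors orthogonal to all contexts. Write $\mathcal V$ for the span of the signals and $\mathcal U$ for the span of all $2K$ vectors.

Fix a connected graph $G$ on $\{1,\dots,K\}$. Its vertex cover number $\tau$ is the least size of a vertex set meeting every edge. A *type* is a triple $\xi=(k,j,\sigma)$ with $k,j$ adjacent and $\sigma=\pm1$. It is *consistent* if $\sigma=1$ and a *conflict* otherwise. The types have arbitrary probabilities $p_\xi\ge p_{\min}>0$. Given $\xi$, draw a uniform label $y=\pm1$ and set
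$$X=[c_k,\;yv_k,\;y\sigma v_j].$$
We write $p_{kj}=p_{(k,j,-1)}$ and $u_\xi=v_k+\sigma v_j$. The signal geometry enters our bounds through
$$\chi=\min_{k\sim j}\big(1-\langle v_k,v_j\rangle\big),\qquad D=\max_{k\sim j}\|v_k-v_j\|,\qquad \kappa=2D/\chi .$$
For orthonormal signals, $\chi=1$ and $\kappa=2\sqrt2$.

### 2.2 ARCHITECTURE, OBJECTIVE, AND GATE CONVENTION

Head $h=\pm$ has a readout $w_h\in\mathbb R^d$ and factors $W_{K,h},W_{Q,h}\in\mathbb R^{m\times d}$. With $P_h=W_{K,h}^\top W_{Q,h}$ and a fixed bias $b>0$,
$$Z_P(X)=\sum_{l=1}^3X\operatorname{softmax}(X^\top Px_l),\qquad g_h=\langle w_h,Z_{P_h}(X)\rangle+b,\qquad f=\operatorname{ReLU}(g_+)-\operatorname{ReLU}(g_-).$$
We call $g_y$ the *correct gate* and $g_{-y}$ the *wrong gate*. The risk is $R=\mathbb E\,\ell(yf)$ with $\ell(z)=\log(1+e^{-z})$. Put $q(z)=(1+e^z)^{-1}$, and let $\operatorname{Ent}$ denote binary entropy in nats.

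A *trajectory* is a locally absolutely continuous solution in which each ReLU derivative at zero may take any measurable value in $[0,1]$. Trajectories exist (Filippov, 1988), and our conclusions hold for all of them.

**Admissible bias.** For a readout $w\in\mathcal U$ put $\mu_k=\langle w,c_k\rangle$, $\beta_k=\langle w,v_k\rangle$, and $S_\xi=\langle w,u_\xi\rangle$. With zero scores and open correct gates, the positive readout follows the convex flow
$$\dot w^0\in-\tfrac12\partial R^0(w^0),\qquad w^0(0)=0,\qquad R^0(w)=\sum_\xi p_\xi\,\ell\big(S_\xi+\min\{S_\xi,b+\mu_k\}\big).\tag{1}$$
We call $b$ *admissible* if all correct gates $b+\mu_k+S_\xi$ stay positive along (1). Every sufficiently large $b$ is admissible (Theorem 4.4).

## 3 SIMULTANEOUS TRAINING AND ITS LIMITING ALGORITHM

**Algorithm 1: Simultaneous population gradient flow.** Start from $w_\pm=0$ and independent $\mathcal N(0,\omega^2/m)$ factor entries, with $\omega>0$ fixed. For all $t\ge0$, follow
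$$\dot w_h=-\nabla_{w_h}R,\qquad \dot W_{K,h}=-\eta\nabla_{W_{K,h}}R,\qquad \dot W_{Q,h}=-\eta\nabla_{W_{Q,h}}R .$$

**Clock and strength.** Define
$$\varepsilon=\omega\sqrt{2\eta},\qquad \Lambda=\log(1/\varepsilon),\qquad T=\frac{9\Lambda}{2\sqrt5\,\varepsilon},$$
and write $t=sT$. The *strength* of context $k$ is
$$\Gamma_k=\max_{h,i}\;|\langle w_h,c_k\rangle|\,\big(|c_k^\top P_hv_i|+|v_i^\top P_hc_k|\big).$$
Up to a vanishing error, the context contributes $O(\Gamma_k)$ to the gate difference on a conflict; see (13).

Call $p$ *reversible* if there are positive numbers $\pi_k$ with $p_{kj}/p_{jk}=\pi_k/\pi_j$ on every edge. This holds for every distribution on a tree. It also holds when $k$, $j$, and $\sigma$ are drawn independently from arbitrary priors and conditioned on $k\sim j$.

**Algorithm 2: Limiting cover algorithm.** Put $\bar p_{kj}=p_{kj}p_{jk}/(p_{kj}+p_{jk})$.

1. Give each vertex a clock with $x_k(0)=0$. The *dormant* set is $\mathcal D(s)=\{k:x_k(s)<1\}$.
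2. Run each dormant clock at speed
$$\frac{dx_k}{ds}=\Big\|\sum_{j\in\mathcal D(s),\,j\sim k}\bar p_{kj}(v_k-v_j)\Big\|,\tag{2}$$
and stop it when it reaches $1$.
3. When $\mathcal D(s)$ contains no edge, return its complement.

Let $s_1<\dots<s_n$ be the times at which clocks stop; ties are allowed. This is a primal–dual rule. Each uncovered edge raises its price at speed $\bar p_{kj}$, and each clock lies between $\chi$ and $D$ times the total price of its incident edges.

## 4 MAIN RESULTS

**Quantifiers and width.** Fix the data, $\omega$, and an admissible $b$. Choose $s_{\rm fit}\ge4\tau/\chi$ with
$$\operatorname{Ent}\big(2\tau/(\chi s_{\rm fit})\big)<\tfrac12p_{\min}\,\ell(b+1),$$
and fix any horizon $\bar s\ge s_{\rm fit}$. There are $\eta_0,C_0>0$, depending only on these choices, with the following property. If
$$0<\eta\le\eta_0,\qquad 0<\delta<1,\qquad m\ge\eta^{-C_0}\log(2/\delta),\tag{3}$$
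then Theorems 4.1–4.3 hold on one initialization event of probability at least $1-\delta$. Each $o(1)$ is bounded by a deterministic quantity that tends to zero with $\eta$.

### 4.1 LEARNING UNBALANCED MIXTURES

**Theorem 4.1 (Learning at arbitrary frequencies).** *For every $s\in[4\tau/\chi,\bar s]$,*
$$R(sT)\le\operatorname{Ent}\Big(\frac{2\tau}{\chi s}\Big)+o(1).$$
*Every input in the population is classified correctly at all times $t\ge s_{\rm fit}T$. For the same fixed $\eta$ and $m$, $R(t)\to0$ as $t\to\infty$.*

### 4.2 THE LEARNED CORRESPONDENCES

**Theorem 4.2 (Only a near-minimum cover is learned).** *Fix $s\in(0,\bar s]$ and $\zeta\in(0,1)$, and let $L=\{k:\Gamma_k(sT)\ge\varepsilon^\zeta\}$.*

*(i) $|L|\le\kappa\tau/(1-\zeta)+o(1)$.*

*(ii) Let $k\ne j$ lie outside $L$, whether or not they are adjacent. At time $sT$, at least one of the conflicts $(k,j,-1)$ and $(j,k,-1)$ has $yf\le o(1)$ for both labels.*

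*(iii) If $s\ge s_{\rm fit}$, then $L$ is a vertex cover of $G$ for all sufficiently small $\eta$.*

For orthonormal signals and $\zeta=1/20$, the fitted network thus has $\tau\le|L|\le3\tau$. If $\tau\ll K$, it has vanishing or negative margin on at least nearly half of all possible conflicts. This happens although every context was seen in training together with its own signal.

### 4.3 THE EXACT LEARNING CURVE

**Theorem 4.3 (Gradient flow executes Algorithm 2).** *Suppose $p$ is reversible. For every $s\in(0,\bar s]$ and every $k$, at time $sT$,*
$$\langle w_+,c_k\rangle=\varepsilon^{-x_k(s)/2+o(1)},\qquad c_k^\top P_+v_k=\varepsilon^{1-x_k(s)/2+o(1)},\qquad \Gamma_k=\varepsilon^{1-x_k(s)+o(1)}.$$
*If also $s\notin\{s_1,\dots,s_n\}$, then*
$$R(sT)=\sum_{k,j\in\mathcal D(s),\ k\sim j}p_{kj}\log\Big(1+\frac{p_{jk}}{p_{kj}}\Big)+o(1),\tag{4}$$
*where the sum is over ordered pairs. In particular, $R(sT)=o(1)$ for $s>s_n$. The returned cover has at most $\kappa\tau$ vertices.*

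Three cases with orthonormal signals follow directly from (2).

- On the balanced complete graph, all clocks tie. There is one transition, and all correspondences are learned.
- On the complete graph with $K\ge3$, distinct context priors, and uniform distractors, there are $K-1$ transitions, in order of frequency. The rarest context stays dormant and is classified by elimination.
- On a star with $K\ge3$, only the hub is learned, for every choice of frequencies.

### 4.4 THE BIAS AND THE IMBALANCE THRESHOLD

**Theorem 4.4 (Tolerable imbalance).**

*(i) Every $b>(\log2)/(2p_{\min})$ is admissible. For orthonormal signals and uniform $p$ on a regular graph, every $b>0$ is admissible.*

*In (ii) and (iii), let the signals be orthonormal, let $G$ be complete, and let $p_{(k,j,\sigma)}=\pi_k/(2(K-1))$ for a prior $\pi$.*

*(ii) For every $K$, the bias is admissible if $\pi_{\max}/\pi_{\min}\le e^{2b}/4$.*

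*(iii) Let $K=2$ and $\pi_1/\pi_2\ge60e^{2b}$. There are $c_*,t_*>0$ with the following property. Let the readouts follow gradient flow from zero while the scores follow any measurable path with $\|P_h|_{\mathcal U}\|\le c_*$ on $[0,t]$, where $t\ge t_*$. Then both conflicting inputs with context $c_2$ have $yf\le0$ at time $t$.*

Periods with frozen readouts can be deleted from the clock. Part (iii) therefore gives permanent failure of the three-stage protocol whenever its scores stay below $c_*$. For Algorithm 1 at large width, (5) below gives failure up to a time of order $1/\eta$, which is far beyond $T$.

## 5 PROOF OUTLINE

Consistent inputs first make every context readout $\mu_k$ positive. Each $\mu_k$ then grows exponentially together with the scores of its own context, at a rate comparable to that context's residual. An energy bound limits $\mu_k$ to $\varepsilon^{-1/2+o(1)}$. Each context can therefore accumulate only a bounded residual in the clock $s$.

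The signal readouts equilibrate much faster. Their stationarity forces the conflict residuals to form a circulation on $G$: at each vertex, the residual as a context equals the residual as a distractor. All residual passes through any given vertex cover, so its time integral is $O(\tau)$. This one estimate bounds both the risk and the number of contexts that become strong.

For reversible $p$ we identify the circulation exactly. It vanishes at learned vertices, and on the dormant subgraph it is the residual of the Bradley–Terry fit (Bradley & Terry, 1952). Appendix A constructs the reference, Appendix B treats one context, and Appendices C–E prove the theorems.

## 6 DISCUSSION AND CONCLUSION

In this model, small risk certifies only that the learned correspondences cover the co-occurrence graph. Slowly trained attention learns at most a constant factor more than that minimum. Changing the frequencies changes which cover is selected, but at an admissible bias it cannot remove the bound $\kappa\tau$.

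The results concern population flow on three-token inputs with orthogonal contexts. They take $\eta$ small at fixed $\omega$, so the width is not uniform in $\omega$ as it is in Anonymous (2027). The constants $\eta_0$ and $C_0$ depend on the distribution. The cover statements hold at every fixed multiple of $T$; we do not determine the attention pattern as $t\to\infty$ at fixed $\eta$. We report no experiments.

## REFERENCES

Anonymous. Stagewise learning of balanced orthogonal mixtures by finite-width two-head Transformers. Submitted to *ICLR*, 2027.

R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms*, 1981.

R. Berthier. Incremental learning in diagonal linear networks. *JMLR*, 2023.

E. Boix-Adserà, E. Littwin, E. Abbe, S. Bengio, and J. Susskind. Transformers learn through gradual rank increase. *NeurIPS*, 2023.

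R. A. Bradley and M. E. Terry. Rank analysis of incomplete block designs I. *Biometrika*, 1952.

K. L. Clarkson. A modification of the greedy algorithm for vertex cover. *Information Processing Letters*, 1983.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models. *NeurIPS*, 2018.

A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

Y. Han and D. Ghoshdastidar. Training dynamics of Transformers on unbounded inputs: Attention learning can lag output layer learning. arXiv:2610.20337, 2026.

Z. Ji, M. Dudík, R. E. Schapire, and M. Telgarsky. Gradient descent follows the regularization path for general losses. *COLT*, 2020.

D. Kunin et al. Alternating gradient flows: A theory of feature learning in two-layer neural networks. *NeurIPS*, 2025.

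H. Li, Q. Wu, S. Lin, Y. Liang, and N. B. Shroff. Mixture-of-Transformers learn faster. arXiv:2510.27004, 2025.

K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

S. Pesme and N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. *NeurIPS*, 2023.

H. Yang, B. Kailkhura, Z. Wang, and Y. Liang. Training dynamics of Transformers to recognize word co-occurrence via gradient flow analysis. *NeurIPS*, 2024.

H. Yang, Z. Wang, J. D. Lee, and Y. Liang. Transformers provably learn two-mixture of linear classification via gradient flow. *ICLR*, 2025.

O. K. Yüksel, R. Alvarez Lucendo, and N. Flammarion. Incremental learning of sparse attention patterns in Transformers. arXiv:2602.19143, 2026.

Y. Zhang, A. K. Singh, P. E. Latham, and A. Saxe. Training dynamics of in-context learning in linear attention. *ICML*, 2025.

## A THE REFERENCE TRAJECTORY AND FINITE WIDTH

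In Appendices A–D, time lies in $[0,\bar sT]$ unless stated otherwise, and $\eta$ is sufficiently small. The constants $c,C$ and those in $O(\cdot)$ depend only on the fixed parameters. Only the restrictions of the parameters to $\mathcal U$ matter. Put $\mathsf W_h=[W_{K,h}|_{\mathcal U}\ \ W_{Q,h}|_{\mathcal U}]\in\mathbb R^{m\times4K}$.

### A.1 THE RELAXED RISK

Let $\widetilde R$ be the risk with margin
$$M=g_y-\operatorname{ReLU}(g_{-y})=\min\{g_y,\;g_y-g_{-y}\}.$$
It agrees with $R$ while the correct gates are positive.

Along an absolutely continuous path, $\dot g=0$ almost everywhere on $\{g=0\}$. The chain rule thus holds for every gate selection. For the flow of either risk, the risk decreases at rate $\|\dot w\|^2+\eta^{-1}\|\dot{\mathsf W}\|_F^2$. It starts at $\log2$, so
$$\int_0^\infty\|\dot w\|^2dt\le1,\qquad\|w(t)\|^2\le t,\qquad\|\mathsf W(t)-\mathsf W(0)\|_F^2\le\eta t.\tag{5}$$
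Since $\ell(M)\ge-M$, every margin is at least $-M_0$, where $M_0=(\log2)/p_{\min}$.

**Lemma A.1 (Stability).** *Use coordinates $z=(w_\pm,\mathsf W_\pm/\sqrt\eta)$. Two trajectories of $\widetilde R$ with zero initial readouts and bounded initial factors satisfy $\|z(t)-z'(t)\|\le\varepsilon^{-C}\|z(0)-z'(0)\|$.*

*Proof.* In these coordinates the flow has unit rate. The gates are linear in $w$. On the convex region allowed by (5), their Hessians therefore have norm $O(\sqrt\eta+\eta\|w\|)=O(\varepsilon)$. Moreover, $\widetilde R$ is a convex Lipschitz function of the gate vector $g$. If $\lambda,\lambda'$ are the selected subgradients, then
$$\tfrac12\tfrac d{dt}\|z-z'\|^2=-\langle\lambda-\lambda',g-g'\rangle+O(\varepsilon)\|z-z'\|^2\le C\varepsilon\|z-z'\|^2 .$$
Apply Grönwall's inequality, using $\varepsilon t\le C\Lambda$. □

### A.2 SYMMETRY AND TRANSFER

The *reference* is the trajectory of $\widetilde R$ obtained by replacing every singular value of $\mathsf W_h(0)$ by $\omega$. It is unique by Lemma A.1.

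Let $J$ fix the contexts and negate the signals. Exchanging the heads, applying $J$, and rotating each $\mathsf W_h$ on the left is an isometry that preserves $\widetilde R$. Both initial Gram matrices equal $\omega^2I$, so the rotations can be chosen to fix the initial point. Uniqueness gives $w_-=Jw_+$ and $P_-=JP_+J$.

For an $m\times n$ standard Gaussian matrix with $m\ge n$, all singular values lie within $\sqrt n+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$ (Davidson & Szarek, 2001). Hence, for large $C_0$ in (3), with probability at least $1-\delta$ the relaxed trajectory from the actual initialization stays within $\varepsilon$ of the reference in the coordinates $z$. Readouts and gates then differ by $O(\varepsilon)$, and scores by $O(\varepsilon^2)$.

Lemma B.1 shows that the correct reference gates are bounded below independently of $\eta$. No correct gate of an actual trajectory can therefore reach zero, and the actual trajectory is this relaxed one. It remains to analyze the reference.

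### A.3 REFERENCE EQUATIONS

From now on, $w=w_+$ and $P=P_+$ refer to the reference. For a type $\xi$, put
$$g_\xi^\pm=b+\langle w,Z_P(c_k,\pm v_k,\pm\sigma v_j)\rangle,\qquad M_\xi=g^+_\xi-\operatorname{ReLU}(g_\xi^-),\qquad r_\xi=\tfrac12p_\xi q(M_\xi).$$
For both labels, $g^+_\xi$ is the correct gate and $g^-_\xi$ is the wrong gate. Let $\rho_\xi\in[0,1]$ be the selected ReLU derivative at $g_\xi^-$. Then
$$\dot w=\sum_\xi r_\xi(\nabla_wg^+_\xi-\rho_\xi\nabla_wg^-_\xi),\qquad \dot P=\eta(AN+NB),\qquad N=\sum_\xi r_\xi(\nabla_Pg^+_\xi-\rho_\xi\nabla_Pg^-_\xi),$$
where $A$ and $B$ are the key and query self-Grams.

The joint Gram $\mathcal G=\mathsf W_+^\top\mathsf W_+$ satisfies $\dot{\mathcal G}=\eta(\mathcal S\mathcal G+\mathcal G\mathcal S)$ with $\mathcal S=\left(\begin{smallmatrix}0&N\\N^\top&0\end{smallmatrix}\right)$. The matrix $\mathcal J=\operatorname{diag}(I,-I)$ anticommutes with $\mathcal S$. Thus $\mathcal G\mathcal J\mathcal G$ and $\omega^4\mathcal J$ solve the same linear equation from the same initial value, and they coincide (cf. Anonymous, 2027, Eq. 41). The diagonal blocks give $A^2=\omega^4I+PP^\top$ and $B^2=\omega^4I+P^\top P$.

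Put $\theta=\varepsilon^{1/3}$. By (5),
$$\|w\|\le C\sqrt{\Lambda/\varepsilon},\qquad\|P\|\le C\sqrt{\varepsilon\Lambda},\qquad\dot P=\varepsilon^2\big(N+O(\theta)\big).\tag{6}$$
Here and below we use that $\|P\|$, $\varepsilon\|w\|$, and $\|w\|\|P\|^2$ are all $O(\theta)$.

### A.4 THE READOUT LAUNCH

Let $\nu\in\mathcal V$ satisfy $\langle\nu,v_k\rangle=1$ for all $k$, and put $\bar\beta=\langle w,\nu\rangle/\|\nu\|^2$.

**Lemma A.2.** *Along (1), every $\mu_k$ is nondecreasing and tends to infinity. On each fixed interval $[0,t_0]$, the reference satisfies $w=w^0+o(1)$ and $P=o(\varepsilon)$.*

*Proof.* Along (1), $\dot\mu_k$ is the sum of $r_\xi(1-\rho_\xi)$ over the types with context $k$, which is nonnegative. We also have $2S_\xi\ge M_\xi\ge-M_0$. Applying this to both orientations of each edge gives $\beta_k=\bar\beta+O(1)$.

Conflicts do not move $\bar\beta$. Consistent types give $\dot{\bar\beta}\ge c\,q(4\bar\beta+C)$, so $\bar\beta\to\infty$. Eventually each consistent margin is at least $2\bar\beta-C$, and then $\dot{\bar\beta}\le Ce^{-2\bar\beta}$. If $\mu_k$ were bounded, the wrong gates of its consistent types would eventually close. This would give $\dot\mu_k\ge ce^{-2\bar\beta}\ge c'\dot{\bar\beta}$, a contradiction.

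On a fixed interval, $\|\dot P\|$ is at most a constant times $\varepsilon^2$. The function $\sum p_\xi\ell(M_\xi)$ is convex in $w$ and differs from $R^0$ by $O(\|w\|\|P\|)$. Adding the two subgradient inequalities gives $\frac d{dt}\|w-w^0\|^2\le o(1)$. □

## B GROWTH OF A SINGLE CONTEXT

### B.1 LOCAL EQUATIONS

Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and put
$$a_k=(\Pi P^\top c_k,\;\Pi Pc_k),\qquad\alpha_k=a_k/\varepsilon,\qquad H=\Pi P\Pi.$$
Write $Z_P(c_k,v_k,\sigma v_j)=\psi(a_k)c_k+\Psi(a_k)$ with $\Psi\in\mathcal V$. The smooth functions $\psi$ and $\Psi$ also depend on $\xi$, $H$, and $c_k^\top Pc_k$. Negating both signals negates exactly the context–signal logits, so
$$g^\pm_\xi=b+\mu_k\psi(\pm a_k)\pm\langle w,\Psi(\pm a_k)\rangle.\tag{7}$$
At $P=0$ the softmax Jacobian is $I/3-\mathbf 1\mathbf 1^\top/9$. There, $\psi=1$, $\Psi=u_\xi$, and $\nabla_a\psi=(2u_\xi,-u_\xi)/9$.

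With sums over the types having context $k$, define
$$Q_k=\sum r_\xi,\qquad d_k=\sum r_\xi(1-\rho_\xi),\qquad\gamma_k=\tfrac29\sum r_\xi\,(2u_\xi,-u_\xi).$$
Differentiate (7). For a type with $\rho_\xi=1$, the derivative of the margin in $\mu_k$ is
$$\psi(a_k)-\psi(-a_k)=\tfrac29\langle(2u_\xi,-u_\xi),a_k\rangle+O(\theta\|a_k\|).$$
Its gradient in $a_k$ is $\tfrac29\mu_k(2u_\xi,-u_\xi)+O(\theta|\mu_k|+\|w\|\|a_k\|)$, because $\Psi(a)+\Psi(-a)$ is even in $a$. A general $\rho_\xi$ adds $(1-\rho_\xi)(1+O(\theta))$ to the first expression and $O((1-\rho_\xi)\|w\|)$ to the second. With (6),
$$\begin{aligned}\dot\mu_k&=(1+O(\theta))d_k+\varepsilon\langle\gamma_k,\alpha_k\rangle+O(\varepsilon\theta\|\alpha_k\|),\\ \dot\alpha_k&=\varepsilon\mu_k\gamma_k+O(\theta d_k)+O\big(\varepsilon\theta(1+|\mu_k|+\|\alpha_k\|)\big).\end{aligned}\tag{8}$$

We have $\|\gamma_k\|\le Q_k$. Put $\iota_k=(v_k,0)$. Since $\langle v_k,u_\xi\rangle>0$, there is a constant $C_1$ with $C_1\langle\iota_k,\gamma_k\rangle\ge3Q_k$.

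### B.2 POSITIVITY AND OPEN GATES

By Lemma A.2, fix $t_0$ such that $\mu_k(t_0)\ge3(1+2C_1)(M_0+2)$ for all $k$ and all small $\eta$. Define
$$Y_k(t)=\mu_k(t_0)+\int_{t_0}^t(d_k+\varepsilon\mu_kQ_k).$$

**Lemma B.1.** *On $[t_0,\bar sT]$,*
$$\|\alpha_k\|\le(1+o(1))\mu_k,\qquad\frac{Y_k}{3(1+2C_1)}\le\mu_k\le4Y_k,\qquad\int_{t_0}^td_k\le C\Lambda.$$
*On the same interval, $g_\xi^++g_\xi^-\ge\mu_k$ and $g^+_\xi\ge1$. On $[0,t_0]$, the correct gates have a positive lower bound independent of $\eta$.*

*Proof.* The last claim follows from admissibility and Lemma A.2.

Drop the index $k$. Let $\bar\mu(t)\ge1$ be the maximum of $|\mu|+\|\alpha\|$ over $[t_0,t]$. Work on the maximal interval on which $\mu\ge\bar\mu/(24(1+2C_1))$.

The main terms of (8) cancel in the derivative of $\mu^2-\|\alpha\|^2$, and the terms containing $d$ have nonnegative sum. This derivative is thus at least $-C\varepsilon\theta\bar\mu^2$. Since $\theta\Lambda\to0$, integration gives $\|\alpha\|\le(1+o(1))\mu$. Equation (8) now yields
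$$|\dot\mu|+\|\dot\alpha\|\le3\dot Y+C\varepsilon\theta\bar\mu,\qquad\tfrac d{dt}\big(\mu+C_1\langle\iota,\alpha\rangle\big)\ge\tfrac12\dot Y-C\varepsilon\theta\bar\mu.$$
The first inequality integrates to $\bar\mu\le4Y$, and the second then gives $(1+2C_1)\mu\ge Y/3$. Together they improve the assumed lower bound on $\mu$ by a factor of two. The interval is therefore all of $[t_0,\bar sT]$, and $\mu\ge M_0+2$ on it.

By (7), $g^++g^-=2b+(2+O(\theta))\mu\ge\mu$. Also $g^+-g^-\ge M\ge-M_0$, so $g^+\ge1$. If $\rho_\xi<1$, then $g^-\le0$ and $M=g^+\ge\mu$. Hence $d\le e^{-\mu}\le\exp(-c\int d)$, which integrates to $\int d\le C\Lambda$. □

### B.3 GROWTH EXPONENTS

Define $\hat x_k(s)=(2/\Lambda)\log Y_k(\max\{sT,t_0\})$. This function is nondecreasing and starts at $o(1)$. By (6), it is at most $1+o(1)$. Lemma B.1 gives $\int d_k/Y_k\le\log(1+C\Lambda)=o(\Lambda)$. Therefore, for $s\le s'$ and with integrals in the clock $s$,
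$$c\int_s^{s'}Q_k-o(1)\le\hat x_k(s')-\hat x_k(s)\le C\int_s^{s'}Q_k+o(1).\tag{9}$$
For $s>0$, Lemma B.1 and Appendix A.2 also give
$$\Gamma_k\le C\varepsilon Y_k^2=C\varepsilon^{1-\hat x_k}.\tag{10}$$

## C CIRCULATION, LEARNING, AND THE COVER BOUND

Write $\simeq$ for equality up to a term that tends to zero in $L^1(ds)$. Let $r_{kj}=r_{(k,j,-1)}$, let $r_{\rm con}$ be the sum of the consistent residuals, and let $d_\Sigma=\sum_kd_k$. Lemma B.1 gives $d_\Sigma\simeq0$.

**Lemma C.1 (Circulation).** *We have $r_{\rm con}\simeq0$, and $\sum_jr_{kj}\simeq\sum_jr_{jk}$ for every $k$.*

*Proof.* By (7), $\Pi\dot w=2\sum r_\xi u_\xi+O(\theta+d_\Sigma)$. By (5), $\int\|\dot w\|\,dt=O(\sqrt T)$. Thus $\sum r_\xi u_\xi\simeq0$. Pairing with $\nu$ gives the first claim. What remains is $\sum r_{kj}(v_k-v_j)\simeq0$, and the signals are linearly independent. □

**Lemma C.2 (Residual budget).** *Let $I_k=\int_0^s2Q_k$. Then*
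$$\chi I_k-o(1)\le\hat x_k(s)\le DI_k+o(1),\qquad\sum_kI_k\le\frac{2\tau}\chi+o(1).\tag{11}$$

*Proof.* The definition of $T$ gives $\varepsilon T\sqrt5/9=\Lambda/2$. By (8),
$$\tfrac d{dt}\log(\mu_k+\|\alpha_k\|)\le\varepsilon\|\gamma_k\|+Cd_k/Y_k+C\varepsilon\theta.$$
Also $\|\gamma_k\|\le\frac{\sqrt5}9\,2DQ_k+Cr_{\rm con}$. Integration proves the upper bound on $\hat x_k$.

For the lower bound take the unit vector $e=(2v_k,-v_k)/\sqrt5$. Then $\langle e,\gamma_k\rangle$ is comparable to $Q_k$ and is at least $\frac{\sqrt5}9\,2\chi Q_k-Cr_{\rm con}$. The increasing function
$$V=\mu_k(t_0)+\int_{t_0}^t\big(d_k+\varepsilon\mu_k\langle e,\gamma_k\rangle\big)$$
is comparable to $Y_k$, and (8) gives $\langle e,\alpha_k\rangle=(1+o(1))V-O(\Lambda)$. Once $V\ge\Lambda^2$, Lemma B.1 yields $\mu_k\ge(1-o(1))V$, and hence
$$\tfrac d{dt}\log V\ge(1-o(1))\,\varepsilon\langle e,\gamma_k\rangle.$$
Before that time, $\mu_k\ge cV$, so the earlier interval contributes only $O(\log\Lambda)$ to $\varepsilon\int\langle e,\gamma_k\rangle dt$. This proves the lower bound. In particular, $I_k\le1/\chi+o(1)$.

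Let $\mathcal C$ be a minimum vertex cover. A type whose context lies outside $\mathcal C$ has its distractor in $\mathcal C$. Lemma C.1 gives
$$\sum_{k\notin\mathcal C}I_k\le\sum_{j\in\mathcal C}\int_0^s2\sum_kr_{kj}+o(1)=\sum_{j\in\mathcal C}I_j+o(1),$$
which proves the last claim. □

**Proof of Theorem 4.1.** Since $\sum_k2Q_k=\mathbb E\,q(M)$, the time average of $\mathbb E\,q(M)$ over $[0,sT]$ is at most $2\tau/(\chi s)+o(1)$. Moreover,
$$\tfrac d{dt}\|w\|^2=2\sum_\xi r_\xi\big(M_\xi-b(1-\rho_\xi)\big)\le\mathbb E[q(M)M],$$
so the time average of $\mathbb E[q(M)M]$ is nonnegative. Now use the identity $\ell(M)=\operatorname{Ent}(q(M))-q(M)M$, Jensen's inequality, and monotonicity of the risk. This proves the risk bound for the reference, and Appendix A.2 transfers it.

For the remaining claims consider the actual trajectory, with $w=(w_+,w_-)$. At every time $t\ge s_{\rm fit}T$, its risk is below $\frac12p_{\min}\ell(b+1)$. Every margin therefore exceeds $b+1$. Linearity of the gates in $w$ gives
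$$\langle w,\dot w\rangle\ge\mathbb E[q(yf)(yf-b)]\ge\mathbb E\,q(yf)\ge R/2.$$
By (5), $-\dot R\ge\|\dot w\|^2\ge R^2/(4t)$. Hence $R(t)\to0$. □

**Proof of Theorem 4.2.** By (11), $\sum_k\hat x_k\le\kappa\tau+o(1)$. By (10), each $k\in L$ has $\hat x_k\ge1-\zeta-o(1)$. This proves (i).

For a conflict on an edge, $-M_0\le g^+-g^-=2(\beta_k-\beta_j)+O(\Lambda)$. Using both orientations and connectivity, we obtain
$$\Pi w=\bar\beta\nu+O(\Lambda).\tag{12}$$
For any conflict, on an edge or not, $\langle\nu,\Psi\rangle$ is the attention mass of the second token minus that of the third. Its linearization at $P=0$ is $\frac13(v_k+v_j)^\top P(c_k+v_k-v_j)$. Put $\Theta_{kj}=\frac13(v_k+v_j)(v_k-v_j)^\top$. Then
$$\langle\nu,\Psi(a_k)+\Psi(-a_k)\rangle=2\langle\Theta_{kj},H\rangle+O(\|P\|^2).$$
Substituting this and (12) into (7) gives
$$g^+-g^-=2(\beta_k-\beta_j)+2\bar\beta\langle\Theta_{kj},H\rangle+O(\mu_k\|a_k\|)+o(1).\tag{13}$$
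The first two terms change sign when $k$ and $j$ are exchanged. If $k,j\notin L$, the third term is $o(1)$ in both orientations. One orientation thus has $g^+-g^-\le o(1)$. Since $yf\le\operatorname{ReLU}(g_y-g_{-y})$, part (ii) follows.

An uncovered edge would force $R\ge p_{\min}\log2-o(1)$. This contradicts Theorem 4.1 when $s\ge s_{\rm fit}$, which proves (iii). □

## D IDENTIFICATION OF THE LIMITING ALGORITHM

### D.1 THE SIGNAL–SIGNAL BLOCK

The term $\bar\beta H$ in (13) could compete with the contexts. We control it through
$$\mathcal I(s)=\int_0^s\sum_{k\sim j}|r_{kj}-r_{jk}|.$$

**Lemma D.1.** *There is $c_2>0$ such that $|\bar\beta|\,\|H\|=o(1)$ as long as $\mathcal I\le c_2$.*

*Proof.* Put $\widehat H=H/\varepsilon$ and $\Theta=\sum r_{kj}\Theta_{kj}$. Since $\Theta_{jk}=-\Theta_{kj}$, we have $\|\Theta\|\le C\sum|r_{kj}-r_{jk}|$.

For a conflict, the terms containing $\mu_k$ cancel in $\nabla_H(g^+-g^-)$ at $P=0$. By (6) and (12), this gradient equals $2\bar\beta\Theta_{kj}+O(\Lambda)$. Consistent types and closed wrong gates contribute $O(\|w\|)(r_{\rm con}+d_\Sigma)$ to $N$. Together with the expansion preceding (13), this gives
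$$\begin{aligned}\|\nu\|^2\dot{\bar\beta}&=\vartheta\,r_{\rm con}+2\varepsilon\langle\Theta,\widehat H\rangle+O(\varepsilon\Lambda+d_\Sigma),\qquad\vartheta(t)\in[1,5],\\ \tfrac d{dt}\widehat H&=2\varepsilon\bar\beta\Theta+O(\varepsilon\Lambda+r_{\rm con}+d_\Sigma).\end{aligned}$$

A consistent type has $g^+-g^-=4\bar\beta+O(\Lambda)$, and Lemma B.1 gives $g^+\ge(g^+-g^-)/2$. Thus $r_{\rm con}\le\varepsilon$ whenever $\bar\beta\ge C_2\Lambda$, for a suitable $C_2$. Using the first equation when $\bar\beta<C_2\Lambda$, we obtain almost everywhere
$$r_{\rm con}\le\|\nu\|^2\tfrac d{dt}\min\{\bar\beta,C_2\Lambda\}+C\big(\varepsilon\|\Theta\|\|\widehat H\|+\varepsilon\Lambda+d_\Sigma\big).$$
Integrate this inequality and then both equations. The result is
$$|\bar\beta|+\|\widehat H\|\le C\Lambda^2+C\varepsilon\int_{t_0}^t\|\Theta\|\big(|\bar\beta|+\|\widehat H\|\big).$$
Grönwall's inequality gives $|\bar\beta|\le C\Lambda^2e^{C\Lambda\mathcal I}$, which is at most $\varepsilon^{-1/4}$ for small $c_2$. Now apply (6). □

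### D.2 PROOF OF THEOREM 4.3

Enlarge $\bar s$ so that $\bar s>s_n$, and put $s_0=0$ and $s_{n+1}=\bar s$. We prove by induction on $i$ that
$$\hat x_k(s_i)\to x_k(s_i)\ \text{ for all }k,\qquad\mathcal I(s_i)\to0.$$
This holds at $i=0$. Assume it at $i$, and let $\mathcal D=\mathcal D(s_i)$. Fix a small $\zeta>0$. Let $\hat s$ be the first time after $s_i$ at which $\mathcal I=c_2$ or some $k\in\mathcal D$ has $\hat x_k=1-\zeta$, capped at $s_{i+1}$. We work on $[s_i,\hat s]$.

*Learned vertices.* If $k\notin\mathcal D$, then $\hat x_k$ can increase by only $o(1)$. Equation (9) gives $r_{kj}\simeq0$ for all $j$. Lemma C.1 then gives $r_{jk}\simeq0$.

*Dormant edges.* If $k,j\in\mathcal D$, then (13) and Lemma D.1 give $g^+-g^-=2(\beta_k-\beta_j)+o(1)$. The residual $r_{kj}$ equals $\frac12p_{kj}q(g^+-g^-)$ unless the wrong gate is closed. In that case both quantities lie in $[0,d_k]$. Hence $r_{kj}\simeq\frac12p_{kj}q(2\beta_k-2\beta_j)$, and reversibility gives
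$$r_{kj}-r_{jk}\simeq F_{kj}:=\tfrac12(p_{kj}+p_{jk})\big[q(2\beta_k-2\beta_j)-q(\log\pi_k-\log\pi_j)\big].$$
Set $F=0$ on all other edges. The flow $F$ is antisymmetric and always points toward larger values of the potential $2\beta_k-\log\pi_k$. Across any level cut of this potential, all its terms have one sign. Thus
$$|F_{kj}|\le\sum_l\Big|\sum_{j'}F_{lj'}\Big|\simeq0$$
by Lemma C.1. We conclude that
$$r_{kj}\simeq\tfrac12\bar p_{kj}\,\mathbf 1\{k,j\in\mathcal D\}.\tag{14}$$
In particular, $\mathcal I(\hat s)\to0$.

*Clock speeds.* Let $k\in\mathcal D$, and let $\lambda_k$ be its speed in (2). By (14), $\gamma_k\simeq\bar\gamma$ for a constant vector with $\|\bar\gamma\|=\sqrt5\lambda_k/9$. If $k$ has no dormant neighbor, (9) shows that $\hat x_k$ changes by $o(1)$.

Otherwise put $e=\bar\gamma/\|\bar\gamma\|$ and $c_3=\langle\iota_k,e\rangle>0$. Integrating (8) gives $\langle\iota_k,\alpha_k\rangle\ge-o(\mu_k)$. Therefore
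$$-\langle e,\alpha_k\rangle\le\langle c_3\iota_k-e,\alpha_k\rangle+o(\mu_k)\le\Big(\sqrt{1-c_3^2}+o(1)\Big)\mu_k.$$
So $V=\mu_k+\langle e,\alpha_k\rangle$ is comparable to $Y_k$. By (8),
$$\tfrac d{dt}\log V=\varepsilon\|\bar\gamma\|+O\big(\varepsilon\|\gamma_k-\bar\gamma\|+d_k/Y_k+\varepsilon\theta\big).$$
The error integrates to $o(\Lambda)$. Hence $\hat x_k=x_k+o(1)$ uniformly on $[s_i,\hat s]$.

*Closing the induction.* It follows that $\hat s\ge s_{i+1}-C\zeta-o(1)$. Over an interval of length $u$, both $\hat x_k$ and $\mathcal I$ change by at most $Cu+o(1)$. Letting $\zeta\downarrow0$ extends the conclusions to $[s_i,s_{i+1}]$.

*The stated limits.* The exponent of $\mu_k$ follows from Lemma B.1. For $s>0$ we have $x_k(s)>0$, so $Y_k/\Lambda\to\infty$. Integrating (8) then shows that $c_k^\top Pv_k=\varepsilon\langle\iota_k,\alpha_k\rangle$ is positive and comparable to $\varepsilon Y_k$. With (10), this gives the other two exponents.

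Since $\ell(M_\xi)=-\log(1-2r_\xi/p_\xi)$, equation (14) and Lemma C.1 give (4) in measure. The risk is monotone, so the convergence holds at every point inside a phase. Finally, (11) gives $\sum_kx_k\le\kappa\tau$, which bounds the returned cover. □

## E THE BIAS THRESHOLD

### E.1 PROOF OF THEOREM 4.4(i)–(ii)

Along (1), $\mu_k\ge0$ and $S_\xi\ge-M_0/2$. This proves the first claim of (i). In the regular uniform case, (1) has a solution with all $\mu_k$ equal and all $\beta_k$ equal and nonnegative. Uniqueness of convex flows proves the second claim.

For (ii), work while all $|\beta_k-\beta_j|<b$, so that both gates of every conflict are open. After a constant rescaling of time,
$$\dot\beta_k=\sum_{j\ne k}\Big[\pi_k\varphi_k(\beta_k+\beta_j)+\pi_j\varphi_j(\beta_k+\beta_j)+2\pi_kq(2\beta_k-2\beta_j)-2\pi_jq(2\beta_j-2\beta_k)\Big].$$
Here $\varphi_k(S)$ equals $2q(2S)$ for $S<b+\mu_k$ and $q(S+b+\mu_k)$ for $S>b+\mu_k$, with an intermediate value at equality. It is decreasing in $S$. If $\beta_k<0$, then $\beta_k+\beta_j<\beta_j-\beta_k<b$, and the second term dominates the fourth. Hence all $\beta_k\ge0$.

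Put $z_k=e^{2\beta_k}$ and $y_k=z_k/\pi_k$. Let $k$ maximize $y_k$, let $l$ minimize $z_l$, and set $\Xi=\pi_{\min}y_k/z_l$. Initially $\Xi=1$. As long as $\Xi<4$, all differences $|\beta_i-\beta_j|$ are below $b$. It thus suffices to show that $\dot\beta_k<\dot\beta_l$ whenever $3<\Xi<4$.

In that range, $z_k>z_l$ and $y_l\le y_k/\Xi$. The two conflict terms of index $j$ in $\dot\beta_k$ sum to
$$2\pi_j\Big(\frac{y_j}{y_k}-1\Big)\frac{z_k}{z_k+z_j}\le2\pi_j\Big(\frac{y_j}{y_k}-1\Big)\frac{z_l}{z_l+z_j}.$$
Subtract the corresponding terms of $\dot\beta_l$. For every $j$, including $k$ and $l$, the difference is at most
$$-2\pi_l\Big(1-\frac{y_l}{y_k}\Big)\frac{z_j}{z_l+z_j}\le-\pi_{\min}(1-1/\Xi).$$
The consistent terms of the pair $\{k,l\}$ cancel. For each other $j$, monotonicity of $\varphi_j$ bounds the difference of the consistent terms by
$$\pi_k\varphi_k(\beta_k+\beta_j)\le2\pi_k\max\{1/z_k,e^{-2b}\}\le2\pi_{\min}/\Xi.$$
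Thus $\dot\beta_k-\dot\beta_l\le-K\pi_{\min}(1-3/\Xi)<0$. □

### E.2 PROOF OF THEOREM 4.4(iii)

Call $(2,1,-1)$ the *rare* type and the other three types *live*.

*Zero scores.* While no correct gate vanishes, $R$ agrees with a convex function of the readouts that is invariant under head exchange. On such intervals the trajectory is unique and preserves $w_-=Jw_+$.

Put $B_k=b+\mu_k$, $S=\beta_1+\beta_2$, and $\Delta=\beta_1-\beta_2$. The rare correct gate is $B_2-\Delta$; call its ReLU derivative $\rho_*$. Index types by context and sign, and rescale time so that $r_{k\sigma}=(\pi_k/\pi_2)q(yf)$. While the live correct gates are positive, $\dot B_1\ge0$ and
$$\begin{aligned}\dot B_2&=r_{2+}(1-\rho_{2+})+r_{2-}(\rho_*-\rho_{2-}),\qquad\dot S\ge2r_{2+}(1+\rho_{2+}),\\ \dot\Delta&=2r_{1-}(1+\rho_{1-})-2r_{2-}(\rho_*+\rho_{2-}).\end{aligned}$$
If $\Delta\le b+1$, then $r_{1-}\ge60e^{2b}q(2b+2)>4$ and $\dot\Delta>4$. Thus $\Delta\ge\min\{4t,b+1\}$, and the correct gates of context 1 are at least $b$. The third live gate, $B_2+S$, has derivative at least $3r_{2+}-1$. This is nonnegative whenever that gate is at most $\log2$. So all live correct gates stay positive.

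While $B_2>\Delta$, we have $0\le\dot B_2\le q(2b)$. Hence $B_2$ meets $\Delta$ at a value $\Delta_0\in[b,b+1)$. Near that state, the rare correct gate of either head has derivative at most $2-4<0$ under every gate selection. Both gates therefore cross zero at once.

Afterward, $B_2>0$ implies $\rho_{2-}=1$ and $r_{2-}\ge\frac12>r_{2+}(1-\rho_{2+})$, so $\dot B_2<0$. Thus $B_2<\Delta_0<\Delta$ forever. In particular, the zero-score trajectory is unique.

*An invariant cone.* Now write $w=(w_+,w_-)$. Let $R^c(w;P)$ be the risk with the live correct gates treated as open and the rare correct gates treated as closed. It is convex in $w$ and strictly exceeds $R_\infty=\frac{\pi_2}2\log2$.

For the moment set $b=0$ and $P=0$. Maximize the least live margin of $R^c$ over unit vectors whose rare wrong gates are nonpositive. The maximum $\gamma_*$ is positive, as $(\mu_1,\mu_2,\beta_1,\beta_2)=(1,-1,2,1)$ shows. The maximizer is unique by convexity, and hence symmetric. It satisfies $2\Delta\ge\gamma_*$ and $\mu_2\le-\Delta$. Its rare correct gates are therefore at most $-\gamma_*$, and its live correct gates are at least $\gamma_*$.

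Choose $\varrho_0<\varrho_1<1$ close to $1$. Lower $\mu_2$ slightly and normalize. This gives a unit vector $e$ with negative rare wrong gates and live margins above $\varrho_1\gamma'$, for some $\gamma'>\gamma_*$.

Restore $b$. If $C_*$ is large, $c_*$ is small, $\|w\|\ge C_*$, and the scores are at most $c_*$, then the following three facts hold.

1. On the cone $\langle w,e\rangle\ge\varrho_0\|w\|$, the live correct gates are positive and the rare ones are negative. There $R=R^c$.
2. For every such $w$, some live margin is at most $\gamma'\|w\|$ or some rare wrong gate is at least $1$. Otherwise a limit of normalized counterexamples would exceed $\gamma_*$. Hence $R^c(w;P)-R_\infty\ge ce^{-\gamma'\|w\|}$.
3. For $\varrho\in\{\varrho_0,\varrho_1\}$, the rare wrong gates at $\|w\|e/\varrho$ are negative. The live margins there exceed $\gamma''\|w\|$ for a fixed $\gamma''>\gamma'$.

Facts 2 and 3 give $R^c(\|w\|e/\varrho;P)<R^c(w;P)$. By convexity, any flow of $R^c$ satisfies $\langle\dot w,\|w\|e/\varrho-w\rangle>0$. Thus
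$$\Omega_\varrho=\langle w,e\rangle-\varrho\|w\|$$
increases whenever $\|w\|\ge C_*$.

The zero-score trajectory eventually follows $R^c$, whose infimum $R_\infty$ is not attained. So $\|w\|\to\infty$. Monotonicity of $\Omega_{\varrho_1}$ then gives $\Omega_{\varrho_0}\to\infty$. Choose $t_*$ with $\Omega_{\varrho_0}(t_*)>C_*$.

As $c_*\to0$, trajectories with scores at most $c_*$ converge uniformly on $[0,t_*]$ to the unique zero-score trajectory. This follows from the Arzelà–Ascoli theorem and upper semicontinuity of the convex-valued vector field. For small $c_*$, they therefore all lie in $\{\Omega_{\varrho_0}>C_*\}$ at time $t_*$. By Fact 1 and monotonicity, they stay there while the score bound holds. On this set both rare correct gates are negative, so $yf\le0$. □
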